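# Out-of-Sample Error of Prediction via Covariance Fitting: Fast Rates and the Exact Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the SPICE predictor, a linear smoother whose covariance parameters are learned from a data stream without tuning. For bounded i.i.d. data and $d$ features, Osama, Zachariah, Stoica and Schön bounded its excess out-of-sample error, with probability $1-\varepsilon$, by a quantity of order $K\sqrt{\ln(d/\varepsilon)/n}$. The factor $K$ depends on the size of the learned coefficients, which was left undetermined.

Here we bound these coefficients and find the exact order of the worst-case error of the same predictor. No eigenvalue, sparsity or small-ball condition is used, and the model may be misspecified. Suppose that the outcome and the standardized features are bounded and that the best predictor has coefficient norm at most $P$. Then the worst-case excess error is, up to constant factors,

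$$
\frac{P}{\sqrt n}+\min\Big\{1,\ \frac{P^2\big(d+\ln^2(1/\varepsilon)\big)}{n}\Big\}\Big(\ln d\cdot\ln\min\{n,d\}+\ln\frac1\varepsilon\Big).
$$

For fixed $P$ and $\varepsilon$, the root-$n$ rate therefore holds uniformly if and only if $d\ln^2 d=\mathcal O(\sqrt n)$, and the predictor is uniformly consistent if and only if $d\ln^2d=o(n)$. For each fixed distribution, our finite-sample bound is of order $1/n$.

## 1 Introduction

Suppose that pairs of covariates and outcomes arrive one at a time, so that at time $n$ we hold

$$\mathcal D_n=\{(\mathbf x_1,y_1),\dots,(\mathbf x_n,y_n)\}$$

and must predict $y_{n+1}$ from $\mathbf x_{n+1}$. Osama et al. (2023) do this with a linear smoother whose parameters are learned by the covariance-fitting criterion SPICE (Stoica et al., 2011). The method has no tuning parameter and stores only a summary of fixed size.

Their main statistical result is that the out-of-sample error approaches the best achievable level at a root-$n$ rate, with what appears to be a logarithmic dependence on the number of features. In this paper we determine the actual rate. For the unmodified predictor, we

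- prove a finite-sample bound that involves only population quantities and decays as $1/n$ for every fixed bounded distribution,
- obtain the worst-case error up to constants, jointly in the sample size, the number of features, the norm of the best predictor and the confidence level,
- find how many features can be used before the root-$n$ rate, and then consistency, is lost.

*Notation:* For a function $g$ of $(\mathbf x,y)$, we write $\|g\|=(\mathbb E g^2)^{1/2}$, and $\|g\|_\infty$ is the essential supremum of $|g|$. Vector norms are $\|\cdot\|_1$ and $\|\cdot\|_2$, the element-wise product is $\odot$, and $x_+=\max\{x,0\}$. Unnumbered positive constants $c,C$ may change from line to line. We write $a\asymp b$ if $a/b$ lies between two positive absolute constants.

## 2 Problem formulation

Let $\boldsymbol\phi=[\phi_1\cdots\phi_d]^\top$ be the features, let $\boldsymbol\Phi$ have rows $\boldsymbol\phi^\top(\mathbf x_i)$, and let $\mathbf y=[y_1\cdots y_n]^\top$. The nominal covariance matrix is $\mathbf C_{\boldsymbol\lambda}=\boldsymbol\Phi\boldsymbol\Lambda\boldsymbol\Phi^\top+\lambda_0\mathbf I$, where $\boldsymbol\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. SPICE chooses $\boldsymbol\lambda\ge\mathbf 0$ to minimize $\|\mathbf C_{\boldsymbol\lambda}^{-1/2}(\mathbf y\mathbf y^\top-\mathbf C_{\boldsymbol\lambda})\|_F^2$ and predicts $\boldsymbol\phi^\top(\mathbf x)\boldsymbol\Lambda\boldsymbol\Phi^\top\mathbf C_{\boldsymbol\lambda}^{-1}\mathbf y$.

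Write $f_{\boldsymbol\theta}=\boldsymbol\phi^\top\boldsymbol\theta$. As shown by Zachariah & Stoica (2015) and Osama et al. (2023, proof of Theorem 1), the learned predictor is $f_{\boldsymbol\theta_n}$, where $\boldsymbol\theta_n$ minimizes the weighted square-root LASSO cost

$$
V(\boldsymbol\theta)=\|\mathbf y-\boldsymbol\Phi\boldsymbol\theta\|_2+\|\boldsymbol\psi\odot\boldsymbol\theta\|_1,\qquad \psi_k=\Big(\frac1n\sum_{i=1}^n\phi_k^2(\mathbf x_i)\Big)^{1/2}.\tag{1}
$$

We work with (1) throughout. Both our upper and our lower bounds hold for every minimizer.

The data are i.i.d., the outcome and the features are bounded, and no feature vanishes almost surely. Let $f^\star=f_{\boldsymbol\theta^\star}$ minimize $\|y-f_{\boldsymbol\theta}\|$. The residual $\xi=y-f^\star(\mathbf x)$ satisfies $\mathbb E[\xi\boldsymbol\phi]=\mathbf 0$, but we do not assume that $\mathbb E[\xi\mid\mathbf x]=0$. The excess out-of-sample error, conditional on $\mathcal D_n$, is

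$$
\mathcal E_n=\|y-f_{\boldsymbol\theta_n}\|^2-\min_{\boldsymbol\theta\in\mathbb R^d}\|y-f_{\boldsymbol\theta}\|^2=\|f_{\boldsymbol\theta_n}-f^\star\|^2 .
$$

Theorem 2 of Osama et al. (2023) states that, with probability at least $1-\varepsilon$,

$$
\mathcal E_n\le K\sqrt{\frac1n\ln\frac{2(d+1)^2}{\varepsilon}}+\mathcal O(n^{-3/4}).\tag{2}
$$

In its proof, $K$ is quadratic in a common bound on $\|\boldsymbol\theta^\star\|_1$ and $\|\boldsymbol\theta_n\|_1$. The second norm is random. It is shown there to be finite for each sample, but its growth with $n$ and $d$ is not controlled.

Our aim is to replace (2) by a bound in population quantities and to show that the new bound cannot be improved in the worst case. Let $\sigma=\|\xi\|$, and let $B,M,P$ be positive numbers such that

$$
\|\xi\|_\infty\le B,\qquad \|\phi_k\|_\infty\le M\|\phi_k\|\ \text{ for all }k,\qquad \sum_{k=1}^d\|\phi_k\|\,|\theta^\star_k|\le P .\tag{3}
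$$

Such numbers always exist in this setting. Let $\kappa$ be the smallest *nonzero* eigenvalue of the matrix $\boldsymbol\Sigma$ with entries $\mathbb E[\phi_j\phi_k]/(\|\phi_j\|\|\phi_k\|)$. Finally, for $\varepsilon\le1/e$, put

$$
t=\ln(1/\varepsilon),\qquad L=\ln(2d)\,\ln\big(2\min\{n,d\}\big)+t .
$$

## 3 Other analyses of $\ell_1$-regularized prediction

Two lines of work are close to our problem. The first treats the square-root LASSO with a penalty large enough to dominate the correlations between the noise and the features (Belloni et al., 2011; Derumigny, 2018). For SPICE itself, Zachariah et al. (2017) obtain an in-sample bound of order $\sigma P/\sqrt n$ under such a condition, which they ensure by enlarging the penalty by a factor of order $\sqrt{\ln d}$. Montiel Olea et al. (2022) give out-of-sample guarantees, also for a penalty chosen for that purpose. These results do not cover (1), where the penalty is only about one standard deviation of the correlations. For penalties of this order, Knight & Fu (2000) give the fixed-dimensional asymptotics of the LASSO, which suggest a $1/n$ rate when $\boldsymbol\Sigma$ is fixed and nonsingular. Bellec (2018) proves in-sample lower bounds for small penalties.

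The second line treats least squares with a random design. Under a known $\ell_1$ constraint, the error depends on $d$ at most logarithmically (Greenshtein & Ritov, 2004; Lecué, 2013). Without a constraint, the rate $d/n$ holds under a small-ball condition (Lecué & Mendelson, 2016). Vaškevičius & Zhivotovskiy (2023) show that boundedness alone does not give this rate for least squares over a Euclidean ball. Minimum-norm interpolation can be biased under misspecification (Shamir, 2022), and its $\ell_1$ version can have diverging risk (Barzilai & Shamir, 2026).

We borrow several ideas. Lemma 1 uses the entropic descent argument of Burstein et al. (2026a;b), in which one entropy budget pays for the corrections at all scales. It saves a logarithm over the bounds of Brugiapaglia et al. (2021). Lemma 2 is a standard symmetrization argument, and Lemma 3 uses Maurey's sampling method (Pisier, 1981). Our lower bound exploits the bias described by Shamir (2022). It also uses combinations of Walsh functions that vanish on the sample, as in Błasiok et al. (2019), and a coupon-collector argument, as in Vaškevičius & Zhivotovskiy (2023).

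The new steps are a bound on the learned coefficients that has no logarithmic loss in $d$, and a construction that forces every minimizer of (1) to attain the resulting error bound. We know of no earlier matching bounds for this predictor.

## 4 Performance of the covariance-fitting predictor

### 4.1 Error for a given distribution

We begin with the bound that replaces (2).

**Theorem 1** *There is a constant $C$, depending only on $M$, such that if $n\ge C(\ln d+t)$, then with probability at least $1-\varepsilon$ every minimizer of (1) satisfies*

$$
\boxed{\ \mathcal E_n\le C\left[\min\Big\{\frac{\sigma P}{\sqrt n},\ \frac{\sigma^2d}{\kappa n}\Big\}+\frac{P^2L}{n}+\frac{B^2(d+t^2)L}{n}\right].\ }\tag{4}
$$

*On the same event:*

*(a) $\sum_k\|\phi_k\|\,|\theta_{n,k}|\le C\big(P+B(\sqrt d+t)\big)$;*

*(b) if $n\sigma^2\ge CB^2(d+t)L$, the last term in (4) can be replaced by $B^2(d+t)/n$;*

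*(c) $\mathcal E_n\le C\|y\|_\infty^2L$.*

**Proof 1** Rescaling a feature does not change the predictor, so we take $\|\phi_k\|=1$. In this proof, constants may depend on $M$. Put

$$\boldsymbol\xi=\mathbf y-\boldsymbol\Phi\boldsymbol\theta^\star,\qquad s=\|\boldsymbol\xi\|_2,\qquad \nu=\sqrt n\,\sigma/B,\qquad N=3\nu^2+d+t.$$

Outside an event of probability at most $12e^{-t}$, we have

$$
\tfrac12\le\psi_k\le2\ \text{ for all }k,\qquad B^2(\nu^2/2-t)\le s^2\le B^2(2\nu^2+t),\tag{5}
$$

and, for all $\boldsymbol\theta\in\mathbb R^d$,

$$
n\|f_{\boldsymbol\theta}\|^2\le C\big(\|\boldsymbol\Phi\boldsymbol\theta\|_2^2+L\|\boldsymbol\theta\|_1^2\big),\tag{6}
$$

$$
\boldsymbol\xi^\top\boldsymbol\Phi\boldsymbol\theta\le CB\sqrt{d+t}\,\big(\|\boldsymbol\Phi\boldsymbol\theta\|_2+\sqrt n\|f_{\boldsymbol\theta}\|\big),\tag{7}
$$

$$
\boldsymbol\xi^\top\boldsymbol\Phi\boldsymbol\theta\le CB\big(\sqrt d\,\ln^2(eN/d)+t\big)\big(\|\boldsymbol\Phi\boldsymbol\theta\|_2+\|\boldsymbol\theta\|_1\big).\tag{8}
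$$

Indeed, by Chernoff's inequality the bounds on $\psi_k$ fail with probability at most $2de^{-n/(4M^2)}\le e^{-t}$. The bounds on $s$ follow from (16) in Appendix A, and (6)–(8) are Lemmas 1–3 there. Replacing $t$ by $t+3\le4t$ reduces the failure probability to below $\varepsilon$ and affects only constants. The rest of the argument is deterministic.

Write

$$\boldsymbol\Delta=\boldsymbol\theta_n-\boldsymbol\theta^\star,\qquad \mathbf r=\boldsymbol\xi-\boldsymbol\Phi\boldsymbol\Delta,\qquad a=\|\boldsymbol\Phi\boldsymbol\Delta\|_2,\qquad \rho=\sqrt{n\mathcal E_n}.$$

*Size of the coefficients.* From $V(\boldsymbol\theta_n)\le V(\boldsymbol\theta^\star)$ and (5),

$$
\tfrac12\|\boldsymbol\theta_n\|_1\le2P+s-\|\mathbf r\|_2.\tag{9}
$$

Suppose that $s>0$ and that, for some $A\ge0$,

$$
\boldsymbol\xi^\top\boldsymbol\Phi\boldsymbol\Delta\le Aa+\tfrac s8\|\boldsymbol\Delta\|_1.\tag{10}
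$$

Then

$$
s-\|\mathbf r\|_2\le\frac{(s^2-\|\mathbf r\|_2^2)_+}{s}=\frac{(2\boldsymbol\xi^\top\boldsymbol\Phi\boldsymbol\Delta-a^2)_+}{s}\le\frac{A^2}{s}+\frac{\|\boldsymbol\theta_n\|_1+P}{4},
$$

and (9) gives

$$
\|\boldsymbol\theta_n\|_1\le9P+4A^2/s.\tag{11}
$$

Let $q=\sqrt d+t$. If $\nu\ge2q$, then $N\le4\nu^2$ and $s\ge B\nu/2$. Since $\ln^2(ex)\le Cx^{1/4}$ for $x\ge1$, the factor in front of the last bracket in (8) is then at most $A=C_1B\sqrt{q\nu}$, for some constant $C_1\ge1$.

If $\nu\ge(16C_1)^2q$, we have $A\le s/8$. Hence (10) holds, and (11) yields $\|\boldsymbol\theta_n\|_1\le9P+8C_1^2Bq$. If instead $\nu<(16C_1)^2q$, then $s\le CBq$ by (5), and (9) yields $\|\boldsymbol\theta_n\|_1\le4P+CBq$. This proves (a), and so

$$
L\|\boldsymbol\Delta\|_1^2\le C\big(P^2L+B^2(d+t^2)L\big).\tag{12}
$$

For (b), combine (6) and (7) to get $\boldsymbol\xi^\top\boldsymbol\Phi\boldsymbol\Delta\le A(a+\sqrt L\|\boldsymbol\Delta\|_1)$, now with $A=C_2B\sqrt{d+t}$. The condition in (b), with a large enough constant, gives $s\ge B\nu/2\ge8A\sqrt L$. Thus (11) applies and $\|\boldsymbol\theta_n\|_1\le9P+A/(2\sqrt L)$. In this case

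$$
L\|\boldsymbol\Delta\|_1^2\le C\big(P^2L+B^2(d+t)\big).\tag{13}
$$

*Prediction error.* Let $\boldsymbol\theta'$ satisfy $\boldsymbol\Phi\boldsymbol\theta'=\boldsymbol\Phi\boldsymbol\theta^\star$, and put

$$D=\big(\|\boldsymbol\psi\odot\boldsymbol\theta'\|_1-\|\boldsymbol\psi\odot\boldsymbol\theta_n\|_1\big)_+ .$$

From $V(\boldsymbol\theta_n)\le V(\boldsymbol\theta')$ we have $\|\mathbf r\|_2\le s+D$. If $\mathbf r\ne\mathbf 0$, then $\boldsymbol\Phi^\top\mathbf r/\|\mathbf r\|_2$ is a subgradient of the penalty at $\boldsymbol\theta_n$. Therefore

$$
a^2-\boldsymbol\xi^\top\boldsymbol\Phi\boldsymbol\Delta=\mathbf r^\top\boldsymbol\Phi(\boldsymbol\theta'-\boldsymbol\theta_n)\le(s+D)D,\tag{14}
$$

which is also true when $\mathbf r=\mathbf 0$.

One admissible choice is $\boldsymbol\theta'=\boldsymbol\theta^\star$. Another is $\boldsymbol\theta'=\boldsymbol\theta_n-\boldsymbol\Pi\boldsymbol\Delta$, where $\boldsymbol\Pi$ is the orthogonal projection onto the range of $\boldsymbol\Sigma$, because $\boldsymbol\Phi\boldsymbol\Pi=\boldsymbol\Phi$ almost surely. Since $\|\boldsymbol\Pi\boldsymbol\Delta\|_1\le\sqrt{d/\kappa}\,\|f_{\boldsymbol\Delta}\|$, the better choice gives

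$$D\le2\min\big\{P,\ \rho\sqrt{d/(\kappa n)}\big\}.$$

By (5), $(s+D)D\le\sqrt{2n}\,\sigma D+B^2t+5P^2$. Applying (6), (14) and (7) in turn,

$$
a^2+\rho^2\le C\Big[B\sqrt{d+t}\,(a+\rho)+\sqrt n\,\sigma D+B^2t+P^2+L\|\boldsymbol\Delta\|_1^2\Big].
$$

Insert either bound on $D$ and absorb the terms that are linear in $a$ or $\rho$ into the left-hand side. The result is

$$
\rho^2\le C\Big[\min\{\sqrt n\,\sigma P,\ \sigma^2d/\kappa\}+B^2(d+t)+P^2+L\|\boldsymbol\Delta\|_1^2\Big].
$$

With (12) this proves (4), and with (13) it proves (b).

Finally, $V(\boldsymbol\theta_n)\le V(\mathbf 0)$ shows that $\|\boldsymbol\Phi\boldsymbol\theta_n\|_2$ and $\|\boldsymbol\theta_n\|_1$ are both at most $2\sqrt n\|y\|_\infty$. Then (6) and $\|f^\star\|\le\|y\|_\infty$ give (c). ∎

Some dependence on $M$ is necessary. Take $n\ge2$, $y=1$, and a single feature that equals $1$ with probability $1/n$ and a small number $\eta>0$ otherwise. With probability at least $1/4$ the value $1$ is never observed. Then $\theta_n=1/\eta$, and the error is unbounded as $\eta\to0$.

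### 4.2 Worst-case error

We next show that Theorem 1 gives the exact worst case. Consider all distributions and all sets of $d$ features for which $|y|\le1$ and (3) holds with $M=2$ and a given $P$. Let $\mathcal R(n,d,P,\varepsilon)$ be the infimum of the numbers $R$ such that $\Pr\{\mathcal E_n>R\}\le\varepsilon$ throughout this class.

**Theorem 2** *There is an absolute constant $n_0$ such that, for $n\ge n_0$, $3\le d\le e^{\sqrt n}$, $1\le P\le\sqrt n$ and $1\le t\le\sqrt n$,*

$$
\boxed{\ \mathcal R(n,d,P,\varepsilon)\ \asymp\ \frac P{\sqrt n}+\min\Big\{1,\ \frac{P^2(d+t^2)}n\Big\}\,L .\ }\tag{15}
$$

*This holds for any rule that selects among the minimizers of (1).*

**Proof 2** In this class $\sigma\le1$ and $|\xi|\le1+2P\le3P$. The upper bound follows from (4) and Theorem 1(c). For the lower bound it suffices to treat the two terms separately.

*The first term.* Put $\alpha=(P/(400\sqrt n))^{1/2}\le1/20$ and $\eta=2\alpha/P\le1/10$. Let $x$ be a uniform random sign, and let $y\in\{\pm1\}$ have conditional mean $\alpha x$. Take $\phi_1=1+\eta x$ and $\phi_2=1-\eta x$. The other features repeat $\phi_2$. Merging the coefficients of identical features reduces (1) to the case $d=2$. Since $f^\star=\alpha x=\frac P4(\phi_1-\phi_2)$, the problem belongs to the class.

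Suppose that $\mathcal E_n<\alpha^2/4$. Then

$$|\theta_{n,1}+\theta_{n,2}|<\alpha/2<\eta(\theta_{n,1}-\theta_{n,2})<3\alpha/2.$$

Thus $\theta_{n,1}>0>\theta_{n,2}$ and $|f_{\boldsymbol\theta_n}|\le2\alpha$. In particular, the residual vector satisfies $\|\mathbf r\|_2\ge0.9\sqrt n$. Subtracting the optimality conditions for the two coefficients gives

$$2\eta\sum_ix_ir_i=(\psi_1+\psi_2)\|\mathbf r\|_2\ge1.8\sqrt n,$$

where $\psi_1+\psi_2\ge2$ by the triangle inequality.

By Chebyshev's inequality, $\sum_ix_iy_i\le n\alpha+2\sqrt n$ with probability at least $3/4$. On that event the left-hand side is at most $2\eta(3n\alpha+2\sqrt n)\le0.43\sqrt n$, a contradiction. Hence $\mathcal R\ge P/(1600\sqrt n)$.

*The second term: reductions.* Put $Q=\min\{d+t^2,n/P^2\}$, so that the second term is $P^2QL/n$. We will choose a small absolute constant $c_1$, then a large one $Q_0$, and finally $n_0\ge Q_0$.

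If $d+t^2<Q_0$, the second term is $\mathcal O(P^2/n)$ and is dominated by the first. If $d+t^2\ge Q_0$ and $P^2>n/Q_0$, lowering $P$ to $\sqrt{n/Q_0}$ shrinks the class and leaves the second term unchanged. We may therefore assume that $Q\ge Q_0$.

Set $\delta=1/48$ and $v=\sqrt{c_1Q}$. The choice of $Q_0$ makes $v$ larger than any required absolute constant. Define

$$
m=\begin{cases}v^2&\text{in case (i), where } d\ge t^2,\\ v/\delta&\text{in case (ii), where } d<t^2,\end{cases}\qquad\quad\zeta=\frac m{v^2},\qquad\gamma=\frac v{\delta m}.
$$

For $v\ge1/\delta$ we have $\zeta,\gamma\le1$, and $\gamma\zeta=1/(\delta v)$. In case (ii), $Q\le2t^2$, so taking $c_1\le\delta^2/128$ gives $m\le t/8$.

*The construction.* Lemma 4 in Appendix B supplies a finite set $\mathcal W$ of total probability at most $1/100$, and at most $\sqrt d$ functions $\chi_j:\mathcal W\to\{\pm1\}$. With probability at least $0.9e^{-t/4}$, the following hold:

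- (W1) At most $n/2$ observations fall in $\mathcal W$.
- (W2) Some convex combination $\sum_j\pi_j\chi_j$ vanishes at all observed points of $\mathcal W$.
- (W3) Every $g=\sum_j\theta_j\chi_j$ that vanishes at those points satisfies $\mathbb E[g^2\mathbf 1_{\mathcal W}]\ge c(\sum_j\theta_j)^2L/n$.

The covariate space consists of $\mathcal W$, three single points $\mathcal X_0,\mathcal X_1,\mathcal X_2$, and a set $\mathcal X_3$ on which the covariate is a vector of independent uniform signs $h_k$. There is one *twin* feature for each $\chi_j$. The features other than $\phi_1$, $\phi_2$ and the twins are *noise* features.

| | $\mathcal X_0$ | $\mathcal X_1$ | $\mathcal X_2$ | $\mathcal X_3$ | $\mathcal W$ |
|---|---|---|---|---|---|
| $n\times$ probability | remainder | $P^2v^2$ | $P^2v^2$ | $m$ | $\le n/100$ |
| $y$ | $0$ | $(1+\zeta)/2$ | $1/2$ | $0$ | $0$ |
| $\phi_1$ | $1$ | $0$ | $0$ | $0$ | $0$ |
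| $\phi_2$ | $1$ | $\zeta/P$ | $1/P$ | $1$ | $0$ |
| twin $j$ | $1$ | $\gamma\zeta/P$ | $0$ | $\gamma$ | $\chi_j$ |
| noise $k$ | $1$ | $0$ | $0$ | $h_k$ | $0$ |

Since $m\le P^2v^2\le c_1n$, the point $\mathcal X_0$ has probability at least $1/2$. All features are bounded by one, so $M=2$ is admissible and $\psi_k\le1$.

The residual of $\frac P2(\phi_2-\phi_1)$ is $1/2$ on $\mathcal X_1$, $-P/2$ on $\mathcal X_3$, and zero elsewhere. It is orthogonal to every feature, because $\zeta v^2=m$ and the $h_k$ have mean zero. Hence $f^\star=\frac P2(\phi_2-\phi_1)$, and the problem belongs to the class.

*A favourable event.* Condition on the observations that fall in $\mathcal W$, and suppose that (W1)–(W3) hold. In case (ii), each remaining observation falls in $\mathcal X_3$ with probability at most $t/(6n)$. Thus $\mathcal X_3$ is unobserved with probability at least $e^{-t/4}$, and we condition on this as well.

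The remaining observations are still i.i.d. The expected counts in $\mathcal X_1$ and $\mathcal X_2$, and in case (i) also in $\mathcal X_3$, are within a factor two of the tabulated values. For large $v$, Chebyshev's inequality shows that all these counts are within a factor four of the tabulated values with probability at least $0.99$.

In case (i), condition further on the count $\ell\in[m/4,4m]$ in $\mathcal X_3$. Let $\mathbf H$ be the $\ell\times d'$ matrix of the noise features at these observations. Here $d\ge Q_0/2$, so $d'\ge d/2$. We claim that, with probability at least $0.99$, there is a vector $\boldsymbol\beta$ with

$$\|\mathbf H\boldsymbol\beta-\mathbf 1\|_2+2\|\boldsymbol\beta\|_1\le\delta v .$$

Let $G_k$ be the $k$th column sum of $\mathbf H$, let $\omega=600/\delta$, and let $p=\Pr\{|G_k|\ge\omega\sqrt\ell\}$. By the central limit theorem, $p\ge p_0$ for an absolute constant $p_0>0$ once $\ell$ is large. Since $\ell\le8c_1d$, taking $c_1\le p_0/16$ ensures that $d'p\ge\ell$. Define

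$$
\beta_k=\frac{\mathrm{sign}(G_k)\,\mathbf 1\{|G_k|\ge\omega\sqrt\ell\}}{Z},\qquad Z=\frac{d'}{\ell}\,\mathbb E\big[|G_1|\mathbf 1\{|G_1|\ge\omega\sqrt\ell\}\big]\ge\frac{d'p\,\omega}{\sqrt\ell}.
$$

Symmetry among the rows gives $\mathbb E[\mathbf H\boldsymbol\beta]=\mathbf 1$. The columns are independent, so

$$
\mathbb E\|\boldsymbol\beta\|_1=\frac{d'p}Z\le\frac{\sqrt\ell}\omega,\qquad\mathbb E\|\mathbf H\boldsymbol\beta-\mathbf 1\|_2^2\le\frac{d'p\,\ell}{Z^2}\le\frac{\ell}{\omega^2}.
$$

The quantity in the claim therefore has mean at most $6v/\omega=\delta v/100$, and Markov's inequality proves the claim. In case (ii) we set $\boldsymbol\beta=\mathbf 0$.

All these events occur together with probability at least $0.88e^{-t/2}>\varepsilon$. Assume from now on that they do.

*Every minimizer has a large error.* Consider the following coefficients:

- $P/2$ for $\phi_2$,
- $\pi_jP\delta v/2$ for twin $j$,
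- $-P\boldsymbol\beta$ for the noise features,
- minus the sum of all the above for $\phi_1$.

They fit every observation outside $\mathcal X_3$ exactly. In case (i) the residual vector on $\mathcal X_3$ is $P(\mathbf H\boldsymbol\beta-\mathbf 1)$, and in case (ii) there are no observations in $\mathcal X_3$. Consequently,

$$V(\boldsymbol\theta_n)\le P+P\delta v+P\delta v\le3P\delta v .$$

Each of $\mathcal X_1,\mathcal X_2$ is observed at least $P^2v^2/4$ times. Hence $f_{\boldsymbol\theta_n}$ is within $6\delta=1/8$ of $y$ at both points. Let $w$ be the sum of the twin coefficients in $\boldsymbol\theta_n$. From the table,

$$\frac{w}{P\delta v}=f_{\boldsymbol\theta_n}(\mathcal X_1)-\zeta f_{\boldsymbol\theta_n}(\mathcal X_2)\ge\frac12-\frac14=\frac14 .$$

Now replace the twin coefficients of $\boldsymbol\theta_n$ by $w\pi_j$. Predictions outside $\mathcal W$ do not change. The penalty does not increase, because all twins have the same absolute value at every point and hence the same weight in (1). By (W2), the residuals at the observed points of $\mathcal W$ become zero. Since $\boldsymbol\theta_n$ is a minimizer, those residuals must have been zero already.

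As $f^\star=0$ on $\mathcal W$, property (W3) now gives

$$\mathcal E_n\ge c\,w^2L/n\ge c\,P^2QL/n .$$

This holds with probability greater than $\varepsilon$, which completes the proof. ∎

## 5 Illustration

For a fixed distribution and fixed $\varepsilon$, the bound (4) is $\mathcal O(1/n)$ even when the features are linearly dependent, whereas (2) is $\mathcal O(n^{-1/2})$. Without reference to $\kappa$, the root-$n$ term in (4) is $\sigma P/\sqrt n$. It is linear in $P$, it vanishes with the noise, and it contains neither $d$ nor $\varepsilon$.

Table 1 shows the effect of the number of features according to Theorem 2.

| Number of features | Order of the worst-case excess error |
|---|---|
| $3\le d\le\sqrt n/\ln^2n$ | $1/\sqrt n$ |
| $\sqrt n/\ln^2n\le d\le n$ | $d\ln^2d/n$ |
| $n\le d\le e^{\sqrt n}$ | $\ln n\cdot\ln d$ |

Table 1: The rate (15) for fixed $P$ and $\varepsilon$.

In the second construction of Proof 2, the outcome and the features are bounded by one and $\|\boldsymbol\theta^\star\|_1=P$. Thus (2) cannot hold with constants that depend only on the bounds on the data and on $\|\boldsymbol\theta^\star\|_1$. Least squares under a known $\ell_1$ constraint does depend logarithmically on $d$ in these examples, so the growth in Table 1 is a property of the method.

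The factor $\ln^2d$ requires either a small sample or residuals whose mean square is small relative to their maximum. If $\sigma$, $B$ and $P$ are of order one, $\varepsilon$ is fixed and $n\ge Cd\ln^2(2d)$, then Theorem 1(b) gives the smaller bound $\mathcal O(n^{-1/2}+d/n)$.

## 6 Conclusion

We bounded the coefficients learned by SPICE and used this to obtain an out-of-sample guarantee in population quantities. A matching construction showed that the guarantee has the exact worst-case order in $n$, $d$, $P$ and $\varepsilon$. In particular, uniform consistency holds precisely when $d\ln^2d=o(n)$.

The results concern exact minimizers of (1), not the iterates produced by a fixed number of coordinate cycles. We have not optimized the numerical constants or the dependence on $M$.

## A Appendix: Uniform inequalities

Here $|\phi_k|\le M$ and all constants are absolute. For a function $g$, write $Sg=\sum_ig(\mathbf x_i,y_i)$ and $\bar Sg=n\mathbb Eg$. If $0\le g\le1$, then $\mathbb Ee^{g}\le e^{2\mathbb Eg}$ and $\mathbb Ee^{-g}\le e^{-\mathbb Eg/2}$. Hence each of

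$$
Sg\le2\bar Sg+x,\qquad\bar Sg\le2Sg+2x\tag{16}
$$

holds with probability at least $1-e^{-x}$.

Let $S'$ denote the sum over an independent second sample. The two samples can be generated by drawing $n$ pairs of observations and letting independent fair signs decide which member of each pair goes to the first sample. The inequalities to be proved are continuous in $\boldsymbol\theta$, so a violating vector can always be chosen measurably from a countable dense set.

**Lemma 1** *With probability at least $1-4e^{-t}$, all $\boldsymbol\theta$ satisfy*

$$n\|f_{\boldsymbol\theta}\|^2\le C\big(\|\boldsymbol\Phi\boldsymbol\theta\|_2^2+M^2L\|\boldsymbol\theta\|_1^2\big).$$

**Proof** By scaling, take $M=1$ and $\|\boldsymbol\theta\|_1\le1$, and write $f=f_{\boldsymbol\theta}$. Condition on the $2n$ points. Take a matrix whose columns form an orthonormal basis for the span of the features on these points, and let $\mathbf u_1^\top,\dots,\mathbf u_{2n}^\top$ be its rows. Put

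$$h=\frac1{16(\ln d+t)},\qquad H=\{i:\|\mathbf u_i\|_2^2>h\}.$$

Then $|H|\le\min\{2n,d/h\}$. Consequently,

$$\ln(2d)\ln(4|H|+2)\le CL.\tag{17}$$

For $d>n$ this follows from $|H|\le2n$. For $d\le n$ it follows from $|H|\le d/h$ and $\ln(2d)\ln t\le\ln^2(2d)+t$.

*Points outside $H$.* For fixed symmetric matrices $\mathbf A_i$ of size at most $d$ and independent fair signs $\epsilon_i$, Tropp (2012, Theorem 1.2) gives

$$\Pr\Big\{\lambda_{\max}\Big(\sum_i\epsilon_i\mathbf A_i\Big)\ge x\Big\}\le d\exp\Big(-\frac{x^2}{2\|\sum_i\mathbf A_i^2\|_{\mathrm{op}}}\Big).$$

Attach the matrix $\mathbf u\mathbf u^\top$ to each point outside $H$ and the zero matrix to each point in $H$. Let $\mathbf A_i$ be the difference of the matrices attached to the two members of pair $i$. Then $\sum_i\mathbf A_i^2\preceq2h\mathbf I$. Taking $x=1/2$, we find that with probability at least $1-e^{-t}$, for all $f$,

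$$
S'(f^2\mathbf 1_{H^c})\le S(f^2\mathbf 1_{H^c})+\tfrac12(Sf^2+S'f^2).\tag{18}
$$

*Points in $H$.* This step follows the descent method of Burstein et al. (2026a;b). Write $f=\mathbf p^\top\mathbf v$, where $\mathbf v$ stacks $\boldsymbol\phi$ and $-\boldsymbol\phi$, and $\mathbf p$ is a probability vector. Start from the uniform probability vector $\mathbf q$ and run stages $j=1,2,\dots$ with tolerances $\tau_j=2^{-j}$.

In stage $j$, as long as there are $i\in H$ and $\eta\in\{\pm1\}$ with $\eta(\mathbf p-\mathbf q)^\top\mathbf v(\mathbf x_i)>\tau_j$, multiply each $q_k$ by $e^{\eta\tau_jv_k(\mathbf x_i)}$ and renormalize. By Hoeffding's lemma, this changes the relative entropy $\mathrm{KL}(\mathbf p\|\mathbf q)$ by at most

$$-\eta\tau_j(\mathbf p-\mathbf q)^\top\mathbf v(\mathbf x_i)+\tau_j^2/2\le-\tau_j^2/2 .$$

The initial relative entropy is at most $\ln(2d)$. If stage $j$ makes $T_j$ updates, it follows that $\sum_jT_j\tau_j^2\le2\ln(2d)$.

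Record the pairs $(i,\eta)$ used, with a marker at the end of each stage. The first $j$ stages give a word of length $\ell_j=j+T_1+\dots+T_j$ over an alphabet of $2|H|+1$ letters, and

$$\sum_j\tau_j^2\ell_j\le\tfrac49+\tfrac83\ln(2d)\le4\ln(2d).\tag{19}$$

The word alone determines $j$, the current $\mathbf q$, and the set $A=\{i\in H:|\mathbf q^\top\mathbf v(\mathbf x_i)|>2\tau_j\}$. At the end of stage $j$,

$$H\cap\{|f|>3\tau_j\}\subseteq A\subseteq H\cap\{|f|>\tau_j\}.$$

For a fixed set $A$ we have $\mathbb E\exp\big(\frac12(S'\mathbf 1_A-3S\mathbf 1_A)\big)\le1$, since each pair contributes a factor $1$, $(e^{1/2}+e^{-3/2})/2$ or $e^{-1}$. Take a union bound over words, allowing failure probability $(4|H|+2)^{-\ell}e^{-t}$ for a word of length $\ell\ge1$. With probability at least $1-e^{-t}$, for all $f$ and $j$,

$$
S'\mathbf 1_{H\cap\{|f|>3\tau_j\}}\le3S\mathbf 1_{H\cap\{|f|>\tau_j\}}+2\ell_j\ln(4|H|+2)+2t .
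$$

Multiply by $\tau_j^2$ and sum over $j$. For $|x|\le1$ we have

$$\sum_j\tau_j^2\mathbf 1\{|x|>3\tau_j\}\ge\frac{x^2}{36},\qquad\sum_j\tau_j^2\mathbf 1\{|x|>\tau_j\}\le\frac{4x^2}3 .$$

Together with (17) and (19), this gives $S'(f^2\mathbf 1_H)\le144S(f^2\mathbf 1_H)+CL$. Adding (18), we obtain with probability at least $1-2e^{-t}$ that

$$S'f^2\le289Sf^2+C_3L\quad\text{for all }f,\tag{20}$$

where we may take $C_3\ge4$.

*Removing the second sample.* Suppose that the first sample admits an $f$ with $\bar Sf^2>2(289Sf^2+C_3L)$. Then $\bar Sf^2\ge8$. Since $|f|\le1$, Chebyshev's inequality gives $S'f^2\ge\bar Sf^2/2$ with conditional probability at least $1/2$, and in that case (20) fails. Such first samples therefore have probability at most $4e^{-t}$. ∎

**Lemma 2** *With probability at least $1-2e^{-t}$, inequality (7) holds for all $\boldsymbol\theta$.*

**Proof** Put $z=\xi f_{\boldsymbol\theta}$, so that $\mathbb Ez=0$. Given the $2n$ points, the vector of within-pair differences of $z$ ranges over a subspace of dimension at most $d$. Its unit sphere has a $1/2$-net with at most $5^d$ points. Hoeffding's inequality on this net shows that, with probability at least $1-e^{-t}$,

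$$Sz-S'z\le4\sqrt{d+t}\,\big(\sqrt{Sz^2}+\sqrt{S'z^2}\big)\quad\text{for all }\boldsymbol\theta.$$

Put $R=2B\sqrt n\|f_{\boldsymbol\theta}\|$. For fixed $\boldsymbol\theta$, the inequalities of Chebyshev and Markov show that both $S'z\le R$ and $S'z^2\le R^2$ hold with probability at least $1/2$. Removing the second sample as in Lemma 1, we get

$$Sz\le R+4\sqrt{d+t}\,\big(\sqrt{Sz^2}+R\big)\quad\text{for all }\boldsymbol\theta,$$

with probability at least $1-2e^{-t}$. Finally, $\sqrt{Sz^2}\le B\|\boldsymbol\Phi\boldsymbol\theta\|_2$. ∎

Combining Lemmas 1 and 2 would lose a factor $\sqrt L$ in the bound on the coefficients. The next lemma avoids this loss.

**Lemma 3** *Let $N=3n\sigma^2/B^2+d+t$. With probability at least $1-3e^{-t}$, all $\boldsymbol\theta$ satisfy*

$$\boldsymbol\xi^\top\boldsymbol\Phi\boldsymbol\theta\le CB\big(\sqrt d\,\ln^2(eN/d)+t\big)\big(\|\boldsymbol\Phi\boldsymbol\theta\|_2+M\|\boldsymbol\theta\|_1\big).$$

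**Proof** By homogeneity, assume that $\|\boldsymbol\Phi\boldsymbol\theta\|_2+M\|\boldsymbol\theta\|_1\le M$. Put $z=\xi f_{\boldsymbol\theta}/(MB)$ and $b=|\xi|/B$. Then $|z|\le b\le1$, $\bar Sz=0$ and $Sz^2\le1$. We must show that $Sz\le C(\sqrt d\ln^2(eN/d)+t)$. By (16), with probability at least $1-e^{-t}$,

$$Sb^2+\bar Sb^2\le N .$$

Let $\mathcal N_m$ be the set of averages of $m$ functions taken, with repetition, from $0$ and $\pm\xi\phi_k/(MB)$, $k=1,\dots,d$. All its members have mean zero, and

$$\ln|\mathcal N_m|\le\ln\binom{2d+m}{m}\le\min\Big\{m\ln\Big(e+\frac{2ed}m\Big),\ 2d\ln\Big(e+\frac{em}{2d}\Big)\Big\}.\tag{21}$$

Draw the $m$ functions independently, choosing $\mathrm{sign}(\theta_k)\xi\phi_k/(MB)$ with probability $|\theta_k|$ and zero with the remaining probability. Denote their average by $\tilde z$, and use tildes for probabilities and expectations over this draw. At every point,

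$$
\tilde{\mathbb E}\tilde z=z,\qquad\tilde{\mathbb E}(\tilde z-z)^2\le\frac{b^2}m,\qquad\widetilde{\Pr}\{|\tilde z-z|>\tau\}\le2b^2e^{-m\tau^2/2}\quad\text{if }m\tau^2\ge2.\tag{22}
$$

The last bound combines Hoeffding's inequality with $e^{-x/b^2}\le b^2e^{-x}$, which holds for $x\ge1$ and $0<b\le1$.

*Large values of $z$.* For each $u\in\{1,4,16,\dots\}$ with $u\le d$, take $\tau=u^{-1/2}$ and $m=\lceil2u\ln(eN/u)\rceil$. The probability in (22) is then at most $b^2u/N$, and (21) gives $\ln|\mathcal N_m|\le6u\ln^2(eN/u)$. By (16) and a union bound, with probability at least $1-e^{-t}$,

$$\bar S\mathbf 1\{|g|>2\tau\}\le2S\mathbf 1\{|g|>2\tau\}+2(\ln|\mathcal N_m|+u+t)$$

for all these $u$ and all $g\in\mathcal N_m$. Insert $g=\tilde z$ and average. Since $S\mathbf 1\{|z|>\tau\}\le u$, we get

$$
\begin{aligned}
\bar S\mathbf 1\{|z|>3\tau\}&\le2S\mathbf 1\{|z|>\tau\}+\frac uN(\bar Sb^2+2Sb^2)+2(\ln|\mathcal N_m|+u+t)\\
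&\le18u\ln^2(eN/u)+2t .
\end{aligned}
$$

Let $\tau_0\in[d^{-1/2},2d^{-1/2}]$ be the smallest of these tolerances. Integrating the tail bound over the intervals $[3\tau,6\tau]$ gives

$$
\bar S(|z|-3\tau_0)_+\le\sum_u\frac3{\sqrt u}\big(18u\ln^2(eN/u)+2t\big)\le C\big(\sqrt d\,\ln^2(eN/d)+t\big).\tag{23}
$$

*The clipped part.* Put $\alpha=1/(12\tau_0)\asymp\sqrt d$, and let $h(x)$ be $\alpha x$ clipped to $[-\frac12,\frac12]$. Now take $m=\lceil N\rceil$, so that $\ln|\mathcal N_m|\le4d\ln(eN/d)$ by (21).

Since $e^{x-x^2}\le1+x$ for $|x|\le\frac12$, we have $\mathbb E\exp\big(S(h(g)-h(g)^2)\big)\le\exp(\bar Sh(g))$ for each fixed $g$. With probability at least $1-e^{-t}$, therefore,

$$
S\big(h(g)-h(g)^2\big)\le\bar Sh(g)+4d\ln(eN/d)+t\quad\text{for all }g\in\mathcal N_m.\tag{24}
$$

We have $|h(x)-\alpha x|=(\alpha|x|-\frac12)_+$, and $(x-\frac14)_+\le x^2$ for every real $x$. These give the pointwise bounds

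$$
h(\tilde z)-h(\tilde z)^2\ge\alpha\tilde z-2\alpha^2\tilde z^2,\qquad h(\tilde z)\le\alpha\tilde z+\alpha(|z|-3\tau_0)_++\alpha^2(\tilde z-z)^2 .
$$

Insert $g=\tilde z$ in (24) and average, using (22), $Sz^2\le1$ and $Sb^2+\bar Sb^2\le m$. This yields

$$\alpha Sz\le4\alpha^2+\alpha\bar S(|z|-3\tau_0)_++4d\ln(eN/d)+t .$$

Divide by $\alpha$ and apply (23). None of the three events used depends on $\boldsymbol\theta$, so the bound is uniform. ∎

## B Appendix: Functions that vanish on the sample

**Lemma 4** *Let $n$ exceed a suitable absolute constant, and let $3\le d\le e^{\sqrt n}$ and $1\le t\le\sqrt n$. There are a finite set $\mathcal W$, point masses on $\mathcal W$ that total at most $1/100$, and at most $\sqrt d$ functions $\chi_j:\mathcal W\to\{\pm1\}$ with the following property. For $n$ i.i.d. draws from any distribution with these point masses, (W1)–(W3) hold with probability at least $0.9e^{-t/4}$.*

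**Proof** Let $C_0$ be a large absolute constant. If $L\le C_0t$, take a single point of mass $t/(8n)$ and the single function $\chi=1$. The point is unobserved with probability at least $e^{-t/4}$, and then (W1)–(W3) hold.

Otherwise $d$ is large and $L\asymp\ln d\cdot\ln\min\{n,d\}$. Let $k$ be the largest multiple of four with $2^k\le d^{1/4}$. Let $J=2^b$ be the largest power of two not exceeding $\min\{n,d\}^{1/4}$. Then $k\ln J\asymp L$, and we may assume that $J\ge10^4$.

The set $\mathcal W$ has two kinds of points, where $\mathbf z$ ranges over $\{0,1\}^b$:

- the points $(l,\mathbf z)$ in layers $l=1,\dots,k$, each with mass $\mu$ defined by $(1-\mu)^n=100/J$, so that $\frac14\ln J\le n\mu\le\ln J$;
- the anchors $(0,\mathbf z)$ with $\mathbf z\ne\mathbf 0$, each with mass $2\ln J/n$.

Since $k\le\sqrt n$ and $J\le n^{1/4}$, the total mass is at most $(k+2)J\ln J/n\le1/100$ for large $n$.

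For $\mathbf u\in\{0,1\}^b$ and $\mathbf s\in\{\pm1\}^k$, with $s_0=1$, define

$$\chi_{\mathbf u,\mathbf s}(l,\mathbf z)=s_l(-1)^{\mathbf u^\top\mathbf z}.$$

We keep all pairs with $\mathbf u\ne\mathbf 0$. For $\mathbf u=\mathbf 0$ we keep only those $\mathbf s$ with $\sum_{l=1}^ks_l=k/2$. This leaves at most $J2^k\le\sqrt d$ functions.

Let $U_l$ be the number of unobserved points in layer $l$, so that $\mathbb EU_l=100$. The indicators that it counts are pairwise negatively correlated, because $1-2\mu\le(1-\mu)^2$. Hence $\mathrm{Var}\,U_l\le100$ and $\Pr\{U_l=0\}\le1/100$. By Markov's inequality, each of the following fails with probability at most $1/50$:

- property (W1) holds,
- at least $k/2$ layers contain an unobserved point,
- $\sum_lU_l\le5000k$.

Moreover, all anchors are observed except with probability at most $1/J$. These four events occur together with probability at least $0.9$, and we assume that they do.

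*Property (W2).* Choose a set $I$ of $k/2$ layers, each with an unobserved point $(l,\mathbf z_l)$. On the other $k/2$ layers, fix signs $e_l$ that sum to zero. Draw $\mathbf u\in\{0,1\}^b$ and $\eta\in\{\pm1\}$ uniformly and independently, and set

$$s_l=(-1)^{\mathbf u^\top\mathbf z_l}\ \text{ for }l\in I,\qquad s_l=\eta e_l\ \text{ for the other layers}.$$

When $\mathbf u=\mathbf 0$ these signs sum to $k/2$, so $\chi_{\mathbf u,\mathbf s}$ is always one of our functions. Its expectation equals one at the points $(l,\mathbf z_l)$ with $l\in I$, and zero at all other points of $\mathcal W$. This expectation is the required convex combination.

*Property (W3).* Let $g=\sum\theta_{\mathbf u,\mathbf s}\chi_{\mathbf u,\mathbf s}$ vanish at the observed points. Put $w_{\mathbf u}=\sum_{\mathbf s}\theta_{\mathbf u,\mathbf s}$ and $w=\sum_{\mathbf u}w_{\mathbf u}$. The anchors give $\sum_{\mathbf u}w_{\mathbf u}(-1)^{\mathbf u^\top\mathbf z}=0$ for every $\mathbf z\ne\mathbf 0$. By Fourier inversion, $w_{\mathbf u}=w/J$ for all $\mathbf u$. Therefore

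$$\sum_{l=1}^k\sum_{\mathbf z}g(l,\mathbf z)=J\sum_{\mathbf s}\theta_{\mathbf 0,\mathbf s}\sum_{l=1}^ks_l=\frac{wk}2 .$$

At most $5000k$ terms on the left are nonzero. By the Cauchy–Schwarz inequality,

$$\mathbb E[g^2\mathbf 1_{\mathcal W}]\ge\mu\,\frac{(wk/2)^2}{5000k}\ge c\,\frac{w^2k\ln J}n\ge c\,\frac{w^2L}n .$$

This proves (W3). ∎
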